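# Look K Steps Ahead, Count to K: The Limits of Lookahead Pessimism in Tabular Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead pessimism [Wang et al., 2024] lets an offline reinforcement learning (RL) agent take an uncertain action if its model predicts a simultaneous return to certainty, on all branches, within $K$ steps. Its guarantee concerns a stationary equilibrium policy and assumes that this policy's predicted lookahead sets contain the true ones. We determine how far the approach can go in tabular models.

A policy with $K+1$ memory states attains the largest pessimistic value of any history-dependent policy, and value iteration approximates it efficiently. The number $K+1$ is sharp. Fix $K\ge1$, $\varepsilon>0$ and a discount close enough to one. Even when a stationary equilibrium guarantees normalized return $1-\varepsilon$, it is NP-hard to find a policy with $K$ memory states whose own containment assumption guarantees more than $\varepsilon$, at any lookahead depth. At every fixed rational discount, every constant-factor approximation with $K$ states is NP-hard.

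Equilibria also need not exist. When they do, their values can follow, to any accuracy, any finite sequence in $K$ that never drops below its value at $K=0$.

## 1 Introduction

Offline RL must choose a policy without testing it, so it relies on lower bounds on the return. Model-based methods obtain such bounds by penalizing uncertain transitions [Yu et al., 2020], by minimizing over plausible models [Uehara and Sun, 2022], or by ending a rollout at its first uncertain transition, as in the pessimistic MDP (P-MDP) of Kidambi et al. [2020].

Wang et al. [2024] relax the last rule. Their Lookahead Pessimistic MDP (LP-MDP) follows the policy for up to $K$ steps after an uncertain transition. If at some step every reachable state is certain, the rollout resumes from the worst of them. They analyze a policy that is optimal in its own LP-MDP, and argue that its guarantee improves with $K$. This leaves open what the best such guarantee is, whether it can be computed, and whether the analyzed policy exists.

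The difficulty is that all branches must become certain *at the same time*. Consider a junction with a short exit and a long exit. A branch that arrives late needs the short exit, and a branch that arrives early needs the long one. A policy with a counter can serve both. A stationary policy must choose, and its choices at different junctions interact. We show that the interaction remains intractable when the counter is just one state too small.

**Main Contributions:**

- We identify the best depth-$K$ pessimistic value over all policies. It is monotone in $K$ and attained with $K+1$ memory states (Theorem 1).
- We prove that, for fixed $K\ge1$ and fixed rational discount, no polynomial-time algorithm using $K$ memory states guarantees a constant fraction of the value of the best stationary equilibrium, unless P = NP (Theorem 2). The bound applies to the worst-case true return under the containment assumption of Wang et al., so a sharper analysis under that assumption cannot avoid it.
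- We characterize how equilibrium values can depend on $K$ (Theorem 3), and show that deciding whether an equilibrium exists is NP-hard (Theorem 4).

## 2 Backgrounds and Preliminaries

**Notations.** An *instance* consists of a finite state space $\mathcal S$, finite action sets, a start state $s_0$, a discount $\gamma$, known rewards $r\in[0,1]$, a fitted kernel $\widehat p$, and a set $\mathcal U$ of state-action pairs flagged as *uncertain*. Other pairs are *certain*. The support of $\widehat p(\cdot|s,a)$ is $N(s,a)$.

Returns are computed from $\bar r=(1-\gamma)r$, so they lie in $[0,1]$. The reward $-R$ of Wang et al. corresponds to $0$. The return of $\pi$ under a kernel $p$ is $V_p^\pi$.

A policy has a countable memory set $Z$ and initial memory $z_0$. In *configuration* $x=(s,z)$ it draws $a\sim\pi(\cdot|x)$. On reaching $s'$, it draws its next memory state from a distribution depending on $(s,z,a,s')$. This includes all history-dependent policies. A policy is *stationary* if $|Z|=1$.

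**Revisiting LP-MDPs.** A configuration is *certain* if $\pi$ plays only certain actions there. Let $\mathcal L^k_p(x,a)$ be the set of configurations that have positive probability under $p$ exactly $k$ steps after playing $a$ at $x$ and then following $\pi$.

For $(s,a)\in\mathcal U$, the *depth* $k(x,a)$ is the least $k\ge1$ for which all of $\mathcal L^k_{\widehat p}(x,a)$ is certain. It is $\infty$ if there is no such $k$.

**Definition 1 (Certificate).** The depth-$K$ certificate $V^\pi_K$ is the bounded solution of $V^\pi_K(x)=\sum_a\pi(a|x)Q^\pi_K(x,a)$, where

$$
Q^\pi_K(x,a)=\bar r(s,a)+
\begin{cases}
\gamma\,\mathbb E_{\widehat p}[V^\pi_K(x')\mid x,a] & (s,a)\notin\mathcal U,\\
\gamma^k\inf_{x'\in\mathcal L^k_{\widehat p}(x,a)}V^\pi_K(x') & (s,a)\in\mathcal U,\ k=k(x,a)\le K,\\
0&\text{otherwise.}
\end{cases}\tag{1}
$$

We write $\eta_K(\pi)=V^\pi_K(s_0,z_0)$.

These equations define a monotone $\gamma$-contraction $\mathcal T^\pi$, so the solution is unique and lies in $[0,1]$. For stationary $\pi$, it is the LP-MDP value, and $\eta_K$ is the objective in Equation 17 of Wang et al. The case $K=0$ is the P-MDP.

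A *depth-$K$ equilibrium* is a stationary $\pi$ that plays only maximizers of $Q^\pi_K(s,\cdot)$ at every state. Equivalently, $\pi$ is optimal from every state of its own LP-MDP, as their proof requires.

**Guaranteed return.** A kernel $p$ is *$(\pi,K)$-contained* if

$$\mathcal L^k_p(x,a)\subseteq\mathcal L^k_{\widehat p}(x,a)$$

whenever $(s,a)\in\mathcal U$ has finite depth $k=k(x,a)\le K$. This is the assumption of their Theorem 1, extended to policies with memory. Define

$$G_K(\pi)=\inf\{V^\pi_p(s_0,z_0):\ p=\widehat p\text{ outside }\mathcal U,\ p\text{ is }(\pi,K)\text{-contained}\}.$$

No argument based only on this assumption and on accuracy outside $\mathcal U$ can promise more than $G_K(\pi)$. We allow $K=\infty$ here, and $G_K\le G_\infty$.

**Proposition 1 (Meaning of the Certificate).**

*(a) If $p$ is $(\pi,K)$-contained and within total variation $\xi$ of $\widehat p$ outside $\mathcal U$, then $V^\pi_p\ge V^\pi_K-\gamma\xi/(1-\gamma)$. In particular, $\eta_K(\pi)\le G_K(\pi)$.*

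*(b) Let $K\ge1$. Add $(K-1)|\mathcal S|+1$ spare states, each with one uncertain action that has reward zero and is a self-loop under $\widehat p$. Then $G_K(\pi)=\eta_K(\pi)$ for every stationary $\pi$.*

Thus the certificate of a stationary policy cannot be improved if the environment may contain states that the model never visits. It remains to optimize the policy.

## 3 The Memory Threshold

To plan a return to certainty, it suffices to remember how many steps remain. Given $V:\mathcal S\to[0,1]$, put

$$
\begin{aligned}
W_0(s)&=\max_{a:(s,a)\notin\mathcal U}\Big\{\bar r(s,a)+\gamma\sum_{s'}\widehat p(s'|s,a)V(s')\Big\},\\
W_j(s)&=\gamma\max_a\min_{s'\in N(s,a)}W_{j-1}(s')\qquad(1\le j<K),\\
(\mathcal B_KV)(s)&=\max\Big\{W_0(s),\ \max_{a:(s,a)\in\mathcal U}\Big[\bar r(s,a)+\gamma\Big(\max_{0\le j<K}\min_{s'\in N(s,a)}W_j(s')\Big)^{+}\Big]\Big\}.
\end{aligned}\tag{2}
$$

Here an empty maximum is $-\infty$, and $y^+=\max(y,0)$.

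**Definition 2 (Countdown Policy).** The deterministic policy $\pi_V$ has memory set $\{*,0,\dots,K-1\}$ and starts in $*$.

- In $(s,*)$, it plays a maximizer in $(\mathcal B_KV)(s)$. If that action is uncertain and $K\ge1$, it stores a maximizing $j$. Otherwise it keeps $*$.
- In $(s,j)$, it plays a maximizer in $W_j(s)$, or any action if $W_j(s)=-\infty$. It then stores $j-1$, or $*$ if $j=0$.

### 3.1 Theoretical Analysis

All proofs are in the appendix.

**Theorem 1 ($K+1$ States Suffice).** *The operator $\mathcal B_K$ has a unique fixed point $V_K^\star$, which is nondecreasing in $K$. Every policy satisfies $\eta_K(\pi)\le V^\star_K(s_0)$. If $V\le\mathcal B_KV$, then $\eta_K(\pi_V)\ge V(s_0)$.*

Suppose the assumptions of Proposition 1(a) hold for the countdown policy of $V^\star_K$. Its true return is then at least

$$\max_\pi\eta_K(\pi)-\frac{\gamma\xi}{1-\gamma}.$$

This guarantee needs no equilibrium. Our main result shows that it collapses when one memory state is removed.

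**Theorem 2 ($K$ States Do Not).** *Fix $K\ge1$, $\varepsilon\in(0,1)$ and a rational $\gamma\in(0,1)$. There is a constant $\theta>0$ for which it is NP-hard to distinguish the following cases.*

- ***Yes:** some deterministic depth-$K$ equilibrium has $\eta_K(\pi)\ge\theta$.*
- ***No:** every policy with at most $K$ memory states has $G_\infty(\pi)\le\varepsilon\theta$.*

*There is $\gamma_0(K,\varepsilon)<1$ such that one can take $\theta\ge1-\varepsilon$ whenever $\gamma\ge\gamma_0$. In every instance of the reduction, $V^\star_K(s_0)\ge\theta$, uncertain pairs have at most two model successors, and the number of actions per state is bounded in terms of $K$.*

The good policy in the Yes case uses no memory. In the No case, a policy may randomize, use $K$ memory states, and assume containment at every depth.

**Corollary 1.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$.*

*(a) Some instance has $V^\star_K(s_0)\ge1-\varepsilon$, while $G_\infty(\pi)\le\varepsilon$ for all $\pi$ with at most $K$ memory states.*

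*(b) Unless P = NP, no polynomial-time algorithm outputs, on every Yes instance of Theorem 2, the tables of a policy with at most $K$ memory states and $G_\infty(\pi)>\varepsilon\theta$.*

### 3.2 Implementation

Start from $V=0$, apply $\mathcal B_K$ a total of $n=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ times, and output $\pi_V$. The iterates increase and end within $\gamma^n\le\varepsilon$ of $V^\star_K$. Theorem 1 therefore gives $\eta_K(\pi_V)\ge V^\star_K(s_0)-\varepsilon$. Each application takes $O((K+1)E)$ arithmetic operations, where $E$ counts the nonzero entries of $\widehat p$.

So with $m$ memory states, a polynomial-time planner can compete with all policies at depth $m-1$. Unless P = NP, it cannot compete even with stationary equilibria at depth $m$. For stationary outputs, the deepest tractable benchmark is the original P-MDP.

## 4 Examples: Equilibria at Different Depths

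Corollary 1 of Wang et al. compares their bounds at depths $K$ and $K+1$. The sets in those bounds depend on the equilibrium, which changes with $K$. For the certificates of equilibria, only the comparison with depth zero holds in general.

**Theorem 3 (All Depth Profiles Occur).** *Every depth-$K$ equilibrium has $\eta_K(\pi)\ge V_0^\star(s_0)$.*

*Conversely, let $y_0,\dots,y_L\in[0,1]$ satisfy $y_K\ge y_0$ for all $K$, and let $\varepsilon>0$. There are an instance and a true kernel $p$ such that, for each $K\le L$, the depth-$K$ equilibrium is unique and has both certificate and true return within $\varepsilon$ of $y_K$. The kernel $p$ is exact outside $\mathcal U$ and is contained for every policy at every depth.*

For example, the true return can alternate between almost $0$ and almost $1$ as $K$ increases. A deeper lookahead tempts a later state to take a slightly better uncertain action, which invalidates an earlier and much more valuable one.

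**Theorem 4 (Existence).** *Fix $K\ge1$ and a rational $\gamma\in(1/2,1)$. Some six-state instance has no depth-$K$ equilibrium, even a randomized one. Deciding whether an equilibrium exists is NP-hard.*

Appendix A.3 shows that a smoothed certainty test also leads to a hard equilibrium problem.

## 5 Related Works

**Robust MDPs.** State-action rectangular uncertainty admits dynamic programming and stationary optimal policies [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Without rectangularity, even policy evaluation can be NP-hard [Wiesemann et al., 2013]. Mannor et al. [2012] use a counter to handle a budget of deviations. In LP-MDPs, the certificate is easy to evaluate, and the hardness comes from how the uncertainty depends on the policy.

**Lookahead in RL.** Pla et al. [2026] study agents that observe realized future transitions. For fixed depth at least two and fixed discount, exact planning is NP-hard but admits a randomized approximation scheme. Their information model differs from ours, in which no constant factor is achievable below the memory threshold unless P = NP. We know of no earlier hardness result for LP-MDPs.

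**Synchronization and reductions.** Doyen et al. [2019] study strategies that place all probability mass in a target set at one time. They use countdown strategies, and prove PSPACE-completeness and exponential memory bounds when the time is unbounded. Recursion (2) is a quantitative version of their predecessor iteration. Theorem 2 concerns constant depth, gives the exact number of memory states, and holds under the promise of a memoryless solution.

Our reduction uses the long code of Bellare et al. [1998] and the standard passage from Label Cover to lists of labels; see Barto and Kozik [2022]. Theorem 4 parallels the NP-hardness of pure equilibria in directed public goods games [Papadimitriou and Peng, 2023].

## 6 Conclusion

In tabular models, the best depth-$K$ certificate is attained by a countdown with $K+1$ states. With one state fewer, efficient planning can lose almost the entire guarantee, even when a stationary solution exists. The countdown also restores the existence and monotonicity that equilibria lack. Whether it helps with learned continuous models is an empirical question that we leave open.

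## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. *SODA*, 2022.

M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM J. Computing*, 1998.

V. Chvátal. On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal, 1973.

J. Do Dinh and A. Hollender. Tight inapproximability of Nash equilibria in public goods games. arXiv:2402.14198, 2024.

L. Doyen, T. Massart, and M. Shirmohammadi. The complexity of synchronizing Markov decision processes. *JCSS*, 2019.

G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. *NeurIPS*, 2020.

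S. Mannor, O. Mebel, and H. Xu. Lightning does not strike twice: Robust MDPs with coupled uncertainty. *ICML*, 2012.

A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.

C. Papadimitriou and B. Peng. Public goods games in directed networks. *Games and Economic Behavior*, 2023.

C. Pla, H. Richard, M. Abeille, and V. Perchet. Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807, 2026.

R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 1998.

M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

C. Wang, Z. Ye, K. Murphy, and Y. Chen. Don't be pessimistic too early: Look K steps ahead! *AISTATS*, 2024.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.

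T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

## A Appendix

### A.1 Limitations

Our results are worst-case and tabular, and the constants in Theorem 2 are large. A global step counter counts as memory.

Theorem 2 concerns the policy-specific assumption of Wang et al. If one-step support containment is assumed at every uncertain pair, rectangular robust dynamic programming applies and stationary policies suffice. The countdown policy's guarantee needs containment for that policy, which does not follow from containment for another one.

### A.2 Proof of Theorems

#### Proof of Proposition 1

(a) Let $D=\sup_x(V^\pi_K(x)-V^\pi_p(x))^+$. We bound $Q^\pi_K-Q^\pi_p$ in the three cases of (1).

- In the first case it is at most $\gamma(\xi+D)$, since $V_K^\pi\in[0,1]$.
- In the second, the true process lands in $\mathcal L^k_{\widehat p}(x,a)$ and earns nonnegative rewards on the way. The difference is at most $\gamma^kD$.
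- In the third it is at most $0$.

Hence $D\le\gamma(\xi+D)$.

(b) Name the spare states $\bot$ and $[s,i]$, for $s\in\mathcal S$ and $1\le i<K$, and put $[s,0]=s$. Under $p$, let $\bot$ be absorbing and let $[s,i]$ move to $[s,i-1]$.

Send each original uncertain pair of depth $k\le K$ to $[s^\star,k-1]$, where $s^\star$ attains the minimum in (1). Send the other original uncertain pairs to $\bot$, and keep $\widehat p$ outside $\mathcal U$.

A pair of depth $k\le K$ has true lookahead set $\{s^\star\}$, and spare pairs have infinite depth. So $p$ is contained. On the original states, $V^\pi_p$ and $V^\pi_K$ solve the same discounted linear system, so they are equal. ∎

#### Proof of Theorem 1

Whether $W_j(s)$ is finite does not depend on $V$. It follows from (2) that $\mathcal B_K$ is a monotone $\gamma$-contraction of $[0,1]^{\mathcal S}$ and that $\mathcal B_K\le\mathcal B_{K+1}$. This proves the first assertion.

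**Upper bound.** Fix $\pi$, let $V(s)=\sup_zV^\pi_K(s,z)$, and form the $W_j$ from $V$. We claim the following for $j<K$. If all configurations reachable from $(s,z)$ in exactly $j$ model steps are certain and have certificate at least $b$, then $W_j(s)\ge\gamma^jb$.

For $j=0$, the certificate of $(s,z)$ averages values of certain actions, each at most $W_0(s)$. For $j\ge1$, take an action $a$ played at $(s,z)$. Each $s'\in N(s,a)$ occurs in a successor configuration that satisfies the premise for $j-1$. Hence $W_j(s)\ge\gamma\cdot\gamma^{j-1}b$.

For an uncertain action of depth $k\le K$, apply the claim to its successors with $j=k-1$. This gives $Q^\pi_K(x,a)\le(\mathcal B_KV)(s)$. The same inequality is immediate in the other two cases of (1). Thus $V\le\mathcal B_KV$, and iterating gives $V\le V^\star_K$.

**Attainment.** Let $V\le\mathcal B_KV$ and $\pi=\pi_V$. Put $F(s,*)=V(s)$ and $F(s,j)=W_j(s)^+$. It suffices to prove $F\le\mathcal T^\pi F$.

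If $W_j(s)$ is finite, every configuration reached from $(s,j)$ in $i\le j$ model steps has the form $(s',j-i)$, with

$$W_j(s)\le\gamma^iW_{j-i}(s').\tag{3}$$

For $i=j$, these configurations are certain, because $W_0(s')$ is finite.

At $(s,j)$, the desired inequality is trivial if $W_j(s)=-\infty$, and otherwise is an equality if $j=0$. In the remaining case, a certain action satisfies it by (3) with $i=1$. An uncertain action has some depth $k\le j$, and satisfies it by (3) with $i=k$.

At $(s,*)$, let $a$ be the chosen action. If $a$ is certain, then $\mathcal T^\pi F(s,*)=\mathcal B_KV(s)$. If $a$ is uncertain and the quantity inside $(\cdot)^+$ in (2) is $-\infty$, then $\mathcal T^\pi F(s,*)\ge\bar r(s,a)=\mathcal B_KV(s)$. Otherwise, with $j$ the stored value, $a$ has depth $k\le j+1\le K$. Applying (3) to its successors with $i=k-1$ gives

$$\mathcal T^\pi F(s,*)\ge\bar r(s,a)+\gamma\min_{s'\in N(s,a)}W_j(s')=\mathcal B_KV(s).$$

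In all three cases, $\mathcal B_KV(s)\ge V(s)$ finishes the proof. ∎

#### Timers

The remaining constructions share one device. A *timer* is a sequence of single-action states $c_0,c_1,\dots$. For $i\ge1$, the action at $c_i$ is uncertain and leads to $c_{i-1}$. The action at $c_0$ is certain and has both $c_0$ and $c_1$ among its successors.

**Lemma 1.** *In the model, everything reachable from $c_i$ in exactly $t\ge0$ steps is certain if and only if $t=i$.*

*Proof.* For $t\le i$, the only reachable state is $c_{i-t}$. For $t>i$, one can reach $c_0$, wait there, and enter $c_1$ on the last step. ∎

#### Proof of Theorem 2

A Label Cover instance is a bipartite graph with a map $\phi_e:\Sigma\to\Sigma$ on each edge $e=(u,u')$. A labeling $\ell$ satisfies $e$ if $\phi_e(\ell(u))=\ell(u')$. For every $\zeta>0$ there is a fixed alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where every labeling satisfies at most a $\zeta$ fraction of edges [Arora et al., 1998; Raz, 1998].

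Take $\zeta=1/(2K^2)$. Let $\mathcal F$ be the set of all maps $\Sigma\to\{0,\dots,K\}$, and let $\kappa=1/(2|\mathcal F|)$. The constants $\delta\in(0,1/2]$ and $T$ are chosen in Step 5.

**Step 1: Construction.** The MDP is a chain of $T$ identical stages. Each has an entry state $\mathsf{in}$ and an exit state $\mathsf{out}$, which is the next entry. The first entry is $s_0$, and the last exit is a certain absorbing state with reward $1$. All other rewards are zero. There is also a certain absorbing state $\bot$. A stage contains the following.

- *Timers.* For each $0\le j<K$ there is a timer $c^j_0,\dots,c^j_K$. State $c^j_0$ moves to $c^j_0$ and $c^j_1$ with probability $1/3$ each, to $\mathsf{out}$ with probability $(1-\delta)\gamma^{K-j}/3$, and otherwise to $\bot$.
- *Hubs.* There is a hub $h=(v,f)$ for each vertex $v$ and each $f\in\mathcal F$, with actions $0,\dots,K$. Action $j<K$ has the same transition law and certainty status as the action at $c^j_j$. Action $K$ is uncertain and leads to $d^h_{K-1}$.
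- *Corridors.* For $1\le i<K$, state $d^h_i$ has one uncertain action, leading to $d^h_{i-1}$. State $d^h_0$ has one certain and one uncertain action, both leading to $\mathsf{out}$.
- *Wires.* For each hub $h$ and $0\le j<i\le K$, state $w^{h,j}_i$ has one uncertain action. It leads to $c^j_{i-1}$ or $w^{h,j}_{i-1}$ with equal probability, where $w^{h,j}_j$ means $h$. We call $w^{h,j}_K$ the *request* $(h,j)$.
- *Edges.* State $\mathsf{in}$ has one certain action, leading to a uniformly random edge state $e=(u,u')$. State $e$ has a certain action for each $\sigma\in\Sigma$, which proposes labels $\sigma$ for $u$ and $\phi_e(\sigma)$ for $u'$.

An edge action draws an endpoint $v$ and a map $f$ uniformly. Let $h=(v,f)$, and let $j$ be the image under $f$ of the label proposed for $v$. If $j=K$, the next state is $h$. If $j<K$, it is the request $(h,j)$ with probability $\delta$, and $\mathsf{out}$ otherwise. For every action, $j$ is uniform on $\{0,\dots,K\}$.

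The construction has polynomial size and the claimed bounds on actions and successors. Define

$$\lambda=\frac{1-\delta}{3-\gamma-\gamma^2}<1,\qquad
\mu=\frac{\gamma^2}{K+1}\Big[\gamma^{K+1}+\sum_{j<K}\big(1-\delta+\delta\gamma^{2K+1-j}\lambda\big)\Big],\qquad\theta=\mu^T.$$

**Step 2: Completeness.** Let $\ell$ satisfy every edge. The stationary policy $\pi$ plays $\ell(u)$ at $e=(u,u')$ and $f(\ell(v))$ at $h=(v,f)$. At $d^h_0$, it plays the certain action exactly when $h$ plays $K$.

Let $Y$ be the certificate of $\mathsf{out}$. The certificate $C_j$ of $c^j_0$ solves

$$C_j=\tfrac\gamma3\big(C_j+\gamma C_j+(1-\delta)\gamma^{K-j}Y\big),\quad\text{so}\quad C_j=\gamma^{K+1-j}\lambda Y.\tag{4}$$

Every hub action $j<K$ is therefore worth $\gamma^jC_j=\gamma^{K+1}\lambda Y$. Both actions at $d^h_0$ are worth $\gamma Y$. Hub action $K$ has depth $K$ and value $\gamma^{K+1}Y$ if $d^h_0$ is certain. Otherwise it has depth $K+1$ and value $0$. So $\pi$ plays a maximizer at every hub and every $d^h_0$.

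A request $(h,j)$ has successor $c^j_{K-1}$, so by Lemma 1 its depth is $K$ or $\infty$. Its $K$-step lookahead set contains $c^j_0$, so its certificate is at most $\gamma^KC_j$. If $h$ plays $j$, that set is $\{c^j_0\}$ for $j\ge1$ and $\{c^0_0,h\}$ for $j=0$. In both cases it is certain and the bound is attained.

Since $j$ is uniform, every edge action is worth at most $\mu Y/\gamma$. The action of $\pi$ attains this, because every hub it addresses plays the corresponding $j$. Hence $\pi$ is an equilibrium, the certificate of $\mathsf{in}$ is $\mu Y$, and $\eta_K(\pi)=\theta$.

On any instance, satisfiable or not, a policy can store $j$ on moving from an edge state to a hub or request, play $j$ at the hub, and always act certainly at $d^h_0$. The same calculation gives it certificate $\theta$. By Theorem 1, $V^\star_K(s_0)\ge\theta$.

**Step 3: A contained kernel.** Let $\pi$ be any policy with $|Z|\le K$. For each hub, define

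$$J(h)=\{j:\ \pi(j\,|\,h,z)>1/2\text{ for some }z\in Z\}.$$

Then $|J(h)|\le K$. Call a request $(h,j)$ *unserved* if $j\notin J(h)$.

*An unserved request has infinite depth in every memory state.* By Lemma 1, only depth $K$ is possible. After $K-j$ steps, the model can reach some $(h,z)$, where an action $i\ne j$ has positive probability.

- If $j=0$, then $i\ge1$, so $(h,z)$ is itself uncertain.
- If $j\ge1$ and $i<K$, the action copies that of $c^i_i$. By Lemma 1, an uncertain state is reachable $j$ steps later.
- If $j\ge1$ and $i=K$, the uncertain state $d^h_{K-j}$ is reached $j$ steps later.

So depth $K$ is impossible too.

Let $p$ send each unserved request to $\bot$ and every other wire state $w^{h,j}_i$ to $c^j_{i-1}$. Elsewhere, let $p=\widehat p$.

*The kernel $p$ is $(\pi,\infty)$-contained.* Let $(x,a)$ have finite depth $k$, and consider a $k$-step path from it under $p$. The path is also a model path unless it visits an unserved request at some time $t<k$. At the first such visit, its prefix is a model path. The request's $(k-t)$-step model lookahead set therefore lies in $\mathcal L^k_{\widehat p}(x,a)$, which is certain. This contradicts infinite depth.

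**Step 4: Soundness.** Suppose no labeling satisfies more than a $\zeta$ fraction of edges. Fix a stage and put

$$\Lambda(v)=\{\sigma\in\Sigma:\ f(\sigma)\in J(v,f)\text{ for all }f\in\mathcal F\}.$$

We have $|\Lambda(v)|\le K$. Otherwise some $f$ would map $\Lambda(v)$ onto $\{0,\dots,K\}$, contradicting $|J(v,f)|\le K$.

Call $e=(u,u')$ *good* if some $\sigma\in\Lambda(u)$ has $\phi_e(\sigma)\in\Lambda(u')$. Drawing labels uniformly from the nonempty lists satisfies each good edge with probability at least $1/K^2$. So at most half the edges are good. At any other edge, every action draws a pair $(h,j)$ with $j\notin J(h)$ with probability at least $\kappa$.

Now let $Y=\max_zV^\pi_p(\mathsf{out},z)$. The calculation in (4) bounds the true return from $c^j_0$ by $\gamma^{K+1-j}\lambda Y$, in every memory state. The expected true return from the state following an edge action has the following upper bounds.

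| | $j\in J(h)$ | $j\notin J(h)$ |
|---|---|---|
| $j<K$ | $(1-\delta+\delta\gamma^{2K+1-j}\lambda)Y$ | $(1-\delta)Y$ |
| $j=K$ | $\gamma^{K+1}Y$ | $\frac{1+\lambda}{2}\gamma^{K+1}Y$ |

The last entry holds because the hub then plays $K$ with probability at most $1/2$. The first column averages to $\mu Y/\gamma^2$, and the second column applies with probability at least $\kappa/2$. Therefore

$$\max_zV^\pi_p(\mathsf{in},z)\le(\mu-\Delta)Y,\qquad
\Delta=\frac{\gamma^2\kappa}{2}\min\Big\{\frac{1-\lambda}{2}\gamma^{K+1},\ \delta\gamma^{2K+1}\lambda\Big\}.$$

Since $0<\Delta\le\mu\le1$, multiplying over stages gives

$$G_\infty(\pi)\le V^\pi_p(s_0,z_0)\le(1-\Delta)^T\theta.\tag{5}$$

**Step 5: Constants.** For any fixed $\gamma$, take $\delta=1/2$ and choose $T$ with $(1-\Delta)^T\le\varepsilon$.

For the claim about large discounts, choose an integer $n\ge2$ with $1/n<\varepsilon$ and $e^{-\kappa n/4}<\varepsilon$. Take $\delta=n^{-2}$ and $T=n^3$. As $\gamma\to1$,

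$$\lambda\to1-\delta,\qquad\mu\to1-\tfrac{K}{K+1}\delta^2,\qquad\Delta\to\kappa\delta/4.$$

The limit of $\theta$ is at least $1-T\delta^2=1-1/n>1-\varepsilon$. The limit of $(1-\Delta)^T$ is at most $e^{-\kappa n/4}<\varepsilon$. Continuity gives $\gamma_0$. ∎

#### Proof of Corollary 1

For (a), take any No instance of the reduction with $\gamma\ge\gamma_0$.

For (b), run the supposed algorithm on an instance of the reduction, and answer No if it fails to output a policy with at most $K$ memory states. Otherwise build $p$ as in Step 3 and compute $V^\pi_p(s_0,z_0)$ by solving a linear system. In the Yes case this is at least $G_\infty(\pi)>\varepsilon\theta$. In the No case it is at most $\varepsilon\theta$, by (5). ∎

#### Proof of Theorem 3

An equilibrium satisfies $V^\pi_K=\max_aQ^\pi_K(\cdot,a)\ge\mathcal B_0V^\pi_K$. Iterating gives $V^\pi_K\ge V^\star_0$.

For the converse, we may assume $L\ge1$. Perturb the targets by at most $\varepsilon/2$ so that $0<y_0<y_b<1$ for $1\le b\le L$. Let $g(y)$ be a certain absorbing state with reward $y$, and let all other rewards be zero. The instance has three parts.

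- There is a timer $c_0,\dots,c_L$, where $c_0$ moves uniformly to $c_0$, $c_1$ or $g(1)$.
- For each $1\le b\le L$ there is a path $q^b_{b-1}\to\dots\to q^b_0$ of uncertain transitions. State $q^b_0$ has a certain action leading to $g(y_b)$ and an uncertain action leading to $c_b$.
- State $s_0$ has a certain action leading to $g(y_0)$. For each $b$, it has an uncertain action $a_b$ leading to $c_{b-1}$ or $q^b_{b-1}$ with equal probability.

The true kernel sends $a_b$ to $q^b_{b-1}$ and otherwise equals $\widehat p$. Its supports lie within those of $\widehat p$, so it is contained for every policy.

For $K\ge1$, the certificate of $c_0$ is $\nu=\gamma/(3-\gamma-\gamma^2)$, which tends to $1$ with $\gamma$. Choose $\gamma$ so that, for all $b\ge1$,

$$\gamma^{L+1}\nu>y_b,\qquad\gamma^{L+1}y_b>y_0,\qquad\gamma^{L+1}\ge1-\varepsilon/2.$$

At $q^b_0$, the certain action is worth $\gamma y_b$. The uncertain action has depth $b+1$, so it is worth $\gamma^{b+1}\nu$ if $K>b$ and $0$ otherwise. The unique maximizer is thus the certain action exactly when $K\le b$.

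By Lemma 1, $a_b$ has depth $b$ if $q^b_0$ is certain, and infinite depth otherwise. Given the choices just determined, it is worth $\gamma^{b+1}y_b$ if $K=b$, and $0$ if $K\ne b$.

The unique equilibrium therefore plays $a_K$ at $s_0$ for $1\le K\le L$, and the certain action for $K=0$. Its certificate and true return both equal $\gamma^{K+1}y_K$. ∎

**Remark.** Wang et al. take $\mathcal U$ to be exactly the pairs with model error at least $\xi$. Theorems 2 and 3 also hold under that convention for $0<\xi\le1/2$. In both constructed kernels $p$, each uncertain pair has a single successor, which is never a hub. Split each such state into two identical copies, entered with equal probability, except that $p$ always enters the first copy from an uncertain pair. The error is then at least $1/2$ on $\mathcal U$ and zero elsewhere. The arguments do not depend on which copy is visited.

#### Proof of Theorem 4

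A *kernel* of a directed graph is a vertex set $X$ such that $v\in X$ exactly when $v$ has no out-neighbor in $X$. Deciding whether one exists is NP-complete [Chvátal, 1973].

Given a graph, create a state for each vertex, the state $g(1/2)$, and a timer $c_0,c_1$ in which $c_0$ moves uniformly to $c_0$ or $c_1$. Both timer states have reward $1/2$, and hence certificate $1/2$. Each vertex has two actions:

- *Safe* is certain, has reward $1/2$, and leads to $g(1/2)$. It is worth $1/2$.
- *Risky* is uncertain, has reward $1$, and leads to a uniform element of the set consisting of $c_0$ and the out-neighbors.

Let $X$ be the set of vertices where an equilibrium plays risky with positive probability. In an equilibrium, all certificates are at least $1/2$. By Lemma 1, risky has depth $1$ or $\infty$. If $v$ has no out-neighbor in $X$, risky is worth $1-\gamma/2>1/2$. Otherwise it is worth $1-\gamma<1/2$. So $X$ is a kernel.

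Conversely, playing risky exactly on a kernel gives these same action values, and is an equilibrium. The directed triangle has no kernel and yields six states. ∎

### A.3 Additional Theorems

One might smooth the certainty test by sampling actions. For $K=1$ and stationary $\pi$, replace the value of an uncertain pair in (1) by

$$\bar r(s,a)+\gamma\Big(\prod_{s'\in N(s,a)}\Pr_{a'\sim\pi(\cdot|s')}[(s',a')\notin\mathcal U]\Big)\min_{s'\in N(s,a)}V(s').$$

Call $\pi$ a *smoothed $\alpha$-equilibrium* if every action it plays is within $\alpha$ of the best action at that state.

**Theorem 5.** *For $K=1$, $\gamma=2/3$ and every fixed $\alpha\in(0,1/10)$, finding a smoothed $\alpha$-equilibrium is PPAD-hard.*

*Proof.* In the directed public goods game with price $1/2$, vertex $v$ produces with probability $x_v$. Its advantage from producing is $P_v-1/2$, where $P_v=\prod_w(1-x_w)$ ranges over the vertices from which it benefits. Finding a $\beta$-well-supported equilibrium is PPAD-hard for every fixed $\beta<1/2$ [Do Dinh and Hollender, 2024, Theorem 3.1].

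Make those vertices the out-neighbors of $v$, and use the instance of Theorem 4, with $x_v$ the probability of playing risky. In a smoothed $\alpha$-equilibrium, all values are at least $1/2-\alpha$, and $c_0$ has value $1/2$. The advantage of risky over safe therefore lies in

$$\big[\tfrac13(P_v-\tfrac12)-\tfrac23\alpha,\ \tfrac13(P_v-\tfrac12)\big].$$

Thus $x_v>0$ implies $P_v-1/2\ge-3\alpha$, and $x_v<1$ implies $P_v-1/2\le5\alpha$. So $x$ is a $5\alpha$-well-supported equilibrium.

These instances always have a solution. At an exact Nash equilibrium $x$, the values $V(v)=\max\{1/2,(1+P_v)/3\}$ solve the smoothed equations, and every played action is optimal. ∎
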